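# On the Cost of Converging from Above in Learning of Temporally Fair Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal thresholds of a temporally fair scheduler can be learned from $t$ channel observations with mean square error of order $1/t$. The average utility of a learning scheduler can also be made to approach the optimal fair utility $U^*$ from above. This work determines whether one scheduler can do both. We assume bounded i.i.d. utilities, equality demands, a smooth and nondegenerate dual problem, and thresholds that are fixed before each slot. When $U^*$ is unknown the answer is no, and the cost is found exactly. Staying above $U^*$ eventually, with probability one, raises the threshold error to $\kappa^*\log\log t/t$ for an explicit constant $\kappa^*$. An expected utility shortfall $O(t^{-\zeta})$, with $\zeta>1/2$, raises it to $\kappa^*(\zeta-\frac12)\log t/t$. For errors of order $1/t$, we give a single-letter characterization of the achievable pairs of threshold error and shortfall. If the scheduler is told the single number $U^*$, the answer becomes yes, and the least cost is an explicit additive term in the Cramér–Rao bound. The upper bounds are attained, with arbitrarily small slack, under every regular channel law. The lower bounds apply to the worst law in an arbitrarily small neighborhood, and require neither unbiasedness nor uniform convergence.

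## I. Introduction

An opportunistic scheduler chooses the users to be activated in each slot after observing their channels. Under temporal fairness, each user must be active in a prescribed fraction of the slots. The optimal utility $U^*$ is then achieved by a threshold based strategy (TBS), which adds a user-dependent offset to the instantaneous utilities and selects the largest sum [2], [3]. The optimal offsets depend on the channel statistics, so the base station has to learn them while it schedules.

Shirani, Shahsavari and Erkip [1] introduced two rates of convergence (RoCs) for this problem, one for the thresholds and one for the utility. They showed that unbiased threshold estimates cannot converge faster than $t^{-1/2}$. They also showed that the utility can approach $U^*$ from above. The scheduler in the second result resets its thresholds to zero infinitely often, so its thresholds do not converge. The simulations in [1], however, suggest that a single algorithm may enjoy both properties.

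In this paper we ask how fast the thresholds in use can converge when the utility converges from above. For regular channel laws (Definition 2), we obtain three answers.

1. Convergence from above forces an unbounded factor on the $1/t$ threshold error. We determine this factor, including its constant (Theorem 1).
2. If the threshold error is kept at order $1/t$, the utility shortfall is of order $t^{-1/2}$. We determine the exact trade-off between the two constants (Theorem 2).
3. The conflict is caused by ignorance of one scalar. A scheduler that is told $U^*$ can converge from above with threshold error of order $1/t$. We determine the best constant (Theorem 3).

The mechanism is as follows. A scheduler cannot locate $U^*$ more accurately than $t^{-1/2}$. To be sure of staying above it, the scheduler must keep a lead of many standard deviations. It can build such a lead only by moving its thresholds away from their optimal values.

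*Notation:* We write $|\cdot|$ for the Euclidean norm and $|x|_+=\max\{x,0\}$. The standard Gaussian measure and its density are both denoted by $\gamma$. Positive constants $c,C$ may depend on the channel law and on fixed design parameters, and may change from line to line.

## II. Preliminaries

### A. System Model

There are $n$ users and $m$ virtual users, which are the sets of users that may be activated together. Their distinct indicator vectors are $a_1,\dots,a_m\in\{0,1\}^n$. This covers orthogonal and non-orthogonal multiple access (OMA and NOMA). The performance vectors $R_1,R_2,\dots\in[0,1]^m$ are i.i.d. with law $P$. A scheduler is *temporally fair* if its vector of temporal shares converges almost surely to the demand vector $w\in\operatorname{conv}\{a_j\}$.

Thresholds are taken in $\Lambda=\operatorname{span}\{a_j-w\}$, since the orthogonal component affects no decision. For $\lambda\in\Lambda$ and $r\in[0,1]^m$, let $J$ be the least index maximizing $r_j+\lambda\cdot a_j$. Define the following functions of $r$:
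$$r_\lambda=r_J,\qquad \xi_\lambda=a_J-w,\qquad M_\lambda=r_\lambda+\lambda\cdot\xi_\lambda=\max_j\{r_j+\lambda\cdot(a_j-w)\}.$$
The dual function $G(\lambda)=\mathbb E M_\lambda$ is convex.

**Definition 1 (Learning TBS).** A learning TBS is a sequence $(\lambda_t)_{t\ge0}$ in $\Lambda$, where $\lambda_t$ is a function of $R_1,\dots,R_t$ and an independent random seed. The vector $\lambda_t$ is used in slot $t+1$. The average utility is
$$U_t=\frac1t\sum_{k=1}^t r_{\lambda_{k-1}}(R_k).$$
The scheduler is *blind* if it has no other input, and *informed* if it is also given the number $U^*$.

**Definition 2 (Regular Law).** The law $P$ is regular if the following hold.

- $G$ has a minimizer $\lambda^*\ne0$.
- On some ball around $\lambda^*$, the map $\lambda\mapsto\mathbb E[qM_\lambda]$ is $C^2$ for every continuous function $q$ on $[0,1]^m$.
- $H=\nabla^2G(\lambda^*)$ is positive definite on $\Lambda$.
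- The variances $\sigma^2,\tau^2,\nu^2$ defined in (1) are positive.

For a regular law, $\mathbb E\xi_{\lambda^*}=\nabla G(\lambda^*)=0$. The TBS with thresholds $\lambda^*$ is therefore fair. By weak duality it is optimal, and $U^*=G(\lambda^*)=\mathbb Er_{\lambda^*}$. Put $\xi=\xi_{\lambda^*}$, $\mu=M_{\lambda^*}-U^*$, and
$$\sigma^2=\mathbb E\mu^2,\quad \tau^2=\mathbb E(\lambda^*\!\cdot\xi)^2,\quad \nu^2=\operatorname{Var}r_{\lambda^*},\quad \rho=\mathbb E[\mu\xi],\quad g=H\lambda^*.\tag{1}$$
Near $\lambda^*$ we have $\mathbb Er_\lambda=G(\lambda)-\lambda\cdot\nabla G(\lambda)$, so
$$\mathbb Er_\lambda-U^*=-g\cdot(\lambda-\lambda^*)+o(|\lambda-\lambda^*|).\tag{2}$$
The condition $\lambda^*\neq0$ says that fairness is binding. Without it, the greedy scheduler is optimal and there is no extra utility to collect.

**Example 1 (Regular Channels).** If $P$ has a continuous density that vanishes outside the cube, the smoothness condition holds. Indeed, the second derivatives are integrals of continuous functions over the faces between the polyhedral decision regions.

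The same computation, conditioned on the set of users at the maximum rate, applies to the OMA Rayleigh model of [1, Example 1], with independent users and truncated rates. That model is regular whenever all demands are positive and the optimal thresholds are distinct. In that case $H$ is the Laplacian of a complete graph with positive weights.

### B. Prior Literature

Threshold estimation is an instance of estimating the dual solution of a stochastic linear program. Li and Ye [4] obtained mean square error $O(\log\log t/t)$. Bray [5] improved this to $\Theta(1/t)$ and proved asymptotic normality. Related limit theorems hold in semidiscrete optimal transport [6], and local minimax bounds for stochastic optimization are given in [7]. These results impose no one-sided requirement on the realized utility. Lemma 2 below is of the same type and is included for completeness.

Neely [8] proved a converse for the convergence of expected utility in opportunistic scheduling. The work closest to our question is that of Gao et al. [9]. They show that a particular fast-learning gradient method cannot have both regret and constraint violation of order $T^\beta$, $\beta<1/2$, over $T$ slots. Our converses concern convergence from above, cover every learning TBS, and have sharp constants.

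Several of our tools are borrowed.

- Adding a feedback term to a learned multiplier appears in [10].
- Iterated-logarithm lower bounds for sequential inference go back to Farrell [11]; see also [12]. Our version averages truncated likelihood ratios, as in [13].
- The shift argument in Appendix C follows the almost-everywhere convolution theorem [14, Ch. 8].
- The transformation of Brownian motion in Appendix C was studied by Jeulin and Yor [15].

### C. Rates of Convergence

The two quantities of interest are the *threshold error* and the *utility shortfall*,
$$e_t=\mathbb E|\lambda_t-\lambda^*|^2,\qquad d_t=\mathbb E|U^*-U_t|_+ .$$
In [1], the threshold RoC is defined through $e_t=O(t^{-2\alpha})$, and the long-term-fair utility RoC (LTU-RoC) through $d_t=O(t^{-\zeta})$. There the two are optimized separately. Here both are evaluated for the same scheduler.

A scheduler could have the solution for one law built in, so a converse must involve more than one law. We use two kinds of classes.

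**Definition 3 (Neighborhood).** $\mathcal N_\delta(P)$ is the set of laws having a continuous density $q$ with respect to $P$ such that $|\log q|\le\delta$.

We always take $\delta$ small enough that these laws are regular, which is possible by Lemma 1.

**Definition 4 (Smooth Family).** A smooth family consists of regular laws $P_\theta$, indexed by an open interval, with densities proportional to $e^{\omega(\theta)\cdot T}$ with respect to a fixed law. Here $T$ is bounded and $\omega$ is $C^1$. The Fisher information $I(\theta)$ is required to be positive, and $U^*(\theta)$ is required to have a nonzero derivative. We write
$$V(\theta)=\frac{(dU^*/d\theta)^2}{I(\theta)} .$$

Thus $V(\theta)$ is the Cramér–Rao bound for estimating $U^*$. Scaling all mean SNRs by $\theta$ in the Rayleigh model of Example 1 gives a smooth family on any interval where the model is regular.

## III. Joint Bounds on the Rates of Convergence

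### A. Convergence from Above

Let $L_t$ be positive, nondecreasing and unbounded, with $L_{2t}/L_t\to1$. Consider two requirements.

- **(A)** $d_t=O(t^{-1/2}e^{-L_t})$.
- **(B)** Almost surely, $U_t\ge U^*$ for all large $t$. In this case we take $L_t=\log\log(t+2)$.

**Theorem 1.** *Let $\kappa^*=\sigma^2/(2|g|^2)$, and fix either requirement.*

1. *For every $\epsilon>0$ there is a blind learning TBS which, under every regular law, is temporally fair, meets the requirement, and satisfies*
$$\limsup_{t\to\infty}\frac{te_t}{L_t}\le(1+\epsilon)\kappa^*.$$
2. *For every blind learning TBS and every smooth family,*
$$\limsup_{t\to\infty}\frac{te_t}{L_t}\ge\frac{V(\theta)}{2|g_\theta|^2}$$
*for almost every $\theta$ at which the requirement is met. In particular, if $P$ is regular and the requirement is met throughout $\mathcal N_\delta(P)$, then*
$$\sup_{\mathcal N_\delta(P)}\ \limsup_{t\to\infty}\frac{te_t}{L_t}\ge\kappa^*(P).$$

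*Proof.* Appendix B.

Taking $L_t=(\zeta-\frac12)\log(t+1)$ gives the exact cost of each LTU-RoC $\zeta>\frac12$. Taking $L_t=\log^2(t+1)$ gives an infinite LTU-RoC with $e_t=O(\log^2t/t)$. No unbounded factor can be removed altogether, as the next result shows.

**Corollary 1.** *Fix a blind learning TBS and a smooth family. For almost every $\theta$ at which $e_t=O(1/t)$,*
$$0<\limsup_{t\to\infty}\sqrt t\,d_t<\infty,\qquad \limsup_{t\to\infty}\mathbb P(U_t<U^*)>0 .$$

*Proof.* Appendix B.

### B. Thresholds at the Optimal Rate

**Definition 5 (Achievable Pair).** A pair $(K,y)$ is achievable at $P$ if, for every $\epsilon>0$, there are $\delta>0$ and a blind learning TBS which, under every law in $\mathcal N_\delta(P)$, is temporally fair and satisfies
$$\limsup_{t\to\infty} te_t\le K+\epsilon,\qquad \limsup_{t\to\infty}\sqrt t\,d_t\le y+\epsilon .$$

Let $\Psi$ be the set of nonnegative, locally absolutely continuous functions $\psi$ on $\mathbb R$ with
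$$\int\psi^2d\gamma=1,\qquad \mathcal E(\psi):=\int(\psi')^2d\gamma<\infty .$$
The quantity $4\mathcal E(\psi)$ is the Fisher information of the law $\psi^2\gamma$ relative to $\gamma$. Put $K_0=\mathbb E|H^{-1}\xi|^2$.

**Theorem 2.** *Let $P$ be regular. The pair $(K,y)$ is achievable at $P$ if and only if, for some $\psi\in\Psi$,*
$$K\ge K_0+\frac{\tau^2}{|g|^2}\,\mathcal E(\psi),\qquad y\ge\mathbb E|\sigma Z_0-\tau X|_+,$$
*where $X\sim\psi^2\gamma$ and $Z_0\sim\gamma$ are independent.*

*Proof.* Appendix C.

Here $\tau X$ is the scaled lead of the scheduler over its own estimate of $U^*$. The scheduler can shape the law of this lead, and it pays in relative Fisher information. It has no control over the estimation error, which is represented by $\sigma Z_0$.

At the efficient point $K=K_0$ we must have $\psi=1$, and the least shortfall constant is $\sqrt{(\sigma^2+\tau^2)/2\pi}$. No finite $K$ gives $y=0$.

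The schedulers constructed in the proof also satisfy $\sqrt t\,\mathbb E(U_t-U^*)\to\tau\mathbb EX$. The *mean* utility can therefore stay above $U^*$ with $K$ arbitrarily close to $K_0$. The mean is what is plotted in [1], and it does not reveal the conflict between the two RoCs.

### C. Schedulers That Know the Optimal Utility

Knowing $U^*$ lowers the efficient estimation constant from $K_0$ to
$$K_1=\mathbb E\big|H^{-1}(\xi-\rho\mu/\sigma^2)\big|^2=K_0-|H^{-1}\rho|^2/\sigma^2 .$$
For convergence from above, it changes the order of the threshold error.

**Theorem 3.**

1. *For every $\epsilon>0$ there is an informed learning TBS which, under every regular law, is temporally fair, has $\mathbb P(U_t<U^*)=O(t^{-p})$ for every $p$, and satisfies*
$$\lim_{t\to\infty}te_t\le K_1+(1+\epsilon)\frac{\nu^2}{|g|^2}.$$
*In particular, it meets (B) and has infinite LTU-RoC.*
2. *Let $P$ be regular. Suppose an informed learning TBS has $\mathbb P(U_t<U^*)\to0$ or $\sqrt t\,d_t\to0$ under every law in $\mathcal N_\delta(P)$. Then*
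$$\sup_{\mathcal N_\delta(P)}\ \limsup_{t\to\infty}te_t\ge K_1+\frac{\nu^2}{|g|^2},$$
*where the constants are those of $P$.*

*Proof.* Appendix C.

The extremal function is $\psi(x)=\sqrt2\,|x|_+$. It corresponds to a feedback inversely proportional to the surplus $t(U_t-U^*)$. This is the drift of the three-dimensional Bessel process, that is, of Brownian motion conditioned to stay positive.

## IV. A Numerical Example

Consider OMA with two users, independent utilities uniform on $[0,1]$, and $w=(\frac18,\frac78)$. The optimal TBS activates the first user when its utility exceeds that of the second by $\frac12$. Thus $\lambda^*=(-\frac14,\frac14)$, $U^*=\frac7{12}$, and $H=1$ on the line $\Lambda$. Direct integration gives
$$|g|^2=\tfrac18,\quad K_0=\tfrac7{32},\quad \sigma^2=\tfrac{167}{2304},\quad\tau^2=\tfrac7{256},\quad\nu^2=\tfrac{11}{144},\quad K_1=\tfrac{34}{167}.$$
The theorems yield the following asymptotic values.

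| Requirement on the utility | $U^*$ known | Optimal $te_t$ |
|---|---|---|
| None | No | $0.219$ |
| Eventually above $U^*$ | No | $0.290\log\log t$ |
| $d_t=O(1/t)$ | No | $0.145\log t$ |
| Eventually above $U^*$, and $d_t=O(t^{-p})$ for all $p$ | Yes | $0.815$ |

In the first row, the best shortfall is $d_t\approx0.126/\sqrt t$.

## V. Conclusion

For regular channel laws and equality demands, we have determined how much threshold accuracy a learning TBS must give up for its utility to converge from above. The loss is an unbounded factor when $U^*$ is unknown, and an additive term in the $1/t$ constant when $U^*$ is known. Inequality demands and laws with a nonsmooth dual function are not covered.

## Appendix A: Auxiliary Results

### 1) Stability and utility bounds

**Lemma 1.** *Let $P$ be regular. For small $\delta$, every law in $\mathcal N_\delta(P)$ is regular. As $\delta\to0$, its constants converge to those of $P$, and its functions $\xi,\mu$ converge in $L^2(P)$, uniformly over the neighborhood. If $dP_\theta\propto e^{\theta\cdot T}dP$ with $T$ continuous, then $U^*(\theta)$ is $C^1$ near $0$, with gradient $\mathbb E_\theta[T\mu_\theta]$.*

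*Proof.* The convex functions $\mathbb E[qM_\lambda]$ converge to $G$ uniformly on compact sets, so their minimizers converge to $\lambda^*$. Since $M_\lambda$ is convex in $\lambda$ and $e^{-\delta}\le q\le e^\delta$, their Hessians lie between $e^{-\delta}\nabla^2G$ and $e^{\delta}\nabla^2G$.

Differentiability of $G$ implies that the maximizing index at $\lambda^*$ is almost surely unique. Hence $(\xi_\lambda,r_\lambda)\to(\xi,r_{\lambda^*})$ almost surely as $\lambda\to\lambda^*$, and bounded convergence gives the remaining limits. The gradient formula is Danskin's envelope theorem, applied to a minimum with a unique minimizer. ∎

Since $r_\lambda$ is bounded, the left side of (2) is at most $C|\lambda-\lambda^*|$ in absolute value for all $\lambda$. For the same reason, the remainder in (2) is at most $\epsilon|\lambda-\lambda^*|+C_\epsilon|\lambda-\lambda^*|^2$.

Suppose $\limsup te_t/L_t\le\kappa$, where $L_t\equiv1$ is also allowed. Split $t(U_t-U^*)$ into its martingale part and its drift. Since $\sum_{k\le t}\sqrt{L_k/k}\sim2\sqrt{tL_t}$, we get
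$$\mathbb E|U_t-U^*|\le t^{-1/2}+\big(2|g|\sqrt\kappa+o(1)\big)\sqrt{L_t/t}.\tag{3}$$
If $e_t=O(1/t)$, the same splitting and Minkowski's inequality show that $\sqrt t(U_t-U^*)$ is bounded in $L^2$. By Cauchy–Schwarz,
$$e_t=O(1/t)\ \text{ and }\ \mathbb P(U_t<U^*)\to0\quad\Longrightarrow\quad\sqrt t\,d_t\to0.\tag{4}$$

### 2) Estimators

Let $\mathbb P_t$ denote the empirical mean over $R_1,\dots,R_t$. Let $\hat\lambda_t$ be the least-norm minimizer of $\mathbb P_tM_\lambda$, and let $\hat U_t$ be the minimum value.

Uniqueness of $\lambda^*$ implies $\max_j\lambda\cdot(a_j-w)\ge c|\lambda|$ on $\Lambda$, since otherwise $G$ would be nonincreasing in some direction. Hence $\hat\lambda_t$ lies in a fixed ball.

Let $\hat\sigma_t,\hat\tau_t,\hat\nu_t,\hat\rho_t$ be the empirical versions of (1) at $\hat\lambda_t$. For $v$ in an orthonormal basis of $\Lambda$, set
$$\hat H_tv=t^{1/4}\,\mathbb P_t\big(\xi_{\hat\lambda_t+t^{-1/4}v}-\xi_{\hat\lambda_t}\big),\qquad \hat g_t=\hat H_t\hat\lambda_t .$$

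Let $\Delta_t=\sup_f|\mathbb P_tf-\mathbb Ef|$. The supremum is over the coordinates of $(\xi_\lambda,r_\lambda,M_\lambda)$ and their pairwise products, with $\lambda$ in a sufficiently large ball. These functions are bounded and semialgebraic of bounded complexity, so they form a VC-subgraph class.

We use two standard facts about such classes [16, Secs. 2.5, 2.6, 2.14]. The empirical process is asymptotically equicontinuous in $L^2(P)$, and $\mathbb P(\sqrt t\Delta_t>x)\le Ce^{-cx^2}$. As $t\Delta_t$ is a submartingale, Doob's inequality also gives
$$\mathbb P\Big(\max_{t/2\le k\le2t}\sqrt k\,\Delta_k>x\Big)\le Ce^{-cx^2}.\tag{5}$$

Call $t$ *good* if $\Delta_t\le t^{-1/3}$. Call a sequence of events *rare* if their probabilities are $O(e^{-t^c})$. The event that some $k\ge\sqrt t$ is not good is rare.

**Lemma 2.** *Under a regular law,*
$$|\hat\lambda_t-\lambda^*|\le C\Delta_t,\qquad 0\le U^*+\mathbb P_t\mu-\hat U_t\le C\Delta_t^2,$$
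*and $\sqrt t(\hat\lambda_t-\lambda^*+H^{-1}\mathbb P_t\xi)\to0$ in every $L^p$. At good times, all the estimates above are within a deterministic $o(1)$ of their targets.*

*Proof.* The vector $\mathbb P_t\xi_\lambda$ is a subgradient of $\mathbb P_tM_\lambda$. If it points strictly outward everywhere on a sphere, then every minimizer lies in the enclosed ball.

Near $\lambda^*$,
$$(\lambda-\lambda^*)\cdot\mathbb P_t\xi_\lambda\ge c|\lambda-\lambda^*|^2-C\Delta_t|\lambda-\lambda^*| .$$
This proves the first bound when $\Delta_t$ is small, and boundedness of $\hat\lambda_t$ proves it otherwise. The second bound follows from the subgradient inequality at $\lambda^*$.

Put $\lambda^\circ=\lambda^*-H^{-1}\mathbb P_t\xi$. Equicontinuity gives $\mathbb P_t\xi_\lambda=H(\lambda-\lambda^\circ)+o_P(t^{-1/2})$, uniformly on the sphere $|\lambda-\lambda^\circ|=\epsilon/\sqrt t$. So $\sqrt t(\hat\lambda_t-\lambda^\circ)\to0$ in probability, and (5) gives convergence in $L^p$.

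The last assertion follows from continuity at $\lambda^*$ and from $t^{1/4}\Delta_t\le t^{-1/12}$. ∎

Write $[v]$ for the projection of $v$ onto the unit ball, with $[v]=0$ if $v$ is undefined. The following notation covers both kinds of scheduler.

| | $\tilde\lambda_t$ | $\tilde U_t$ | $\phi$ | $\chi$ | $s$ |
|---|---|---|---|---|---|
| Blind | $\hat\lambda_t$ | $\hat U_t$ | $\xi$ | $\mu$ | $\tau$ |
| Informed | $\hat\lambda_t+[\hat H_t^{-1}\hat\rho_t(\hat U_t-U^*)/\hat\sigma_t^2]$ | $U^*$ | $\xi-\rho\mu/\sigma^2$ | $0$ | $\nu$ |

Set
$$Z_t=(Z_t^\phi,Z_t^\chi)=\sqrt t\,\mathbb P_t(\phi,\chi),\qquad Y_t=t(U_t-U^*-\mathbb P_t\chi),\qquad \hat Y_t=t(U_t-\tilde U_t).$$
The scheduler can compute $\hat Y_t$. By Lemma 2, $|\hat Y_t-Y_t|\le Ct\Delta_t^2$, and
$$\sqrt t(\tilde\lambda_t-\lambda^*)=-H^{-1}Z_t^\phi+o(1)\ \text{ in every }L^p,\qquad \sqrt t(U_t-U^*)=\frac{Y_t}{\sqrt t}+Z_t^\chi.\tag{6}$$
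At the thresholds $\lambda^*$, the increment of $Y$ is $\eta=\mu-\chi-\lambda^*\cdot\xi$. It has mean zero and variance $s^2$.

### 3) Feedback schedulers

All our constructions take $\lambda_0=0$ and
$$\lambda_t=\tilde\lambda_t-\big[\beta_t\,\hat g_t/|\hat g_t|^2\big],\tag{7}$$
where $|\beta_t|\le Ct^{-1/4}$ at large good times. These thresholds are bounded and converge almost surely to $\lambda^*$. The strong law for martingales then gives temporal fairness.

By (2), at large good times the drift of $Y$ is
$$\mathbb E[Y_{t+1}-Y_t\mid R_1,\dots,R_t]=(1+o(1))\beta_t+O(\Delta_t),\tag{8}$$
with deterministic bounds in the $o$ and $O$ terms. Summing, we find that outside a rare event
$$Y_t\ge\sum_{\sqrt t\le k<t}(1+o(1))\beta_k-\sqrt t\,\Xi_t,\qquad \mathbb P(\Xi_t>x)\le Ce^{-cx^2}.\tag{9}$$
Here $\sqrt t\,\Xi_t$ is the absolute value of the martingale part of $Y_t$, plus $C\sqrt t+C\sum_{k<t}\Delta_k$. Its tail bound follows from Azuma's inequality and the triangle inequality for the sub-Gaussian norm.

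**Lemma 3.** *Let $(S_k)_{t_0\le k\le t_1}$ be adapted, with increments bounded by $C_0\ge1$. Let $0<v\le1$ and $h\ge2C_0$. Outside an event of probability at most $2(1+v(t_1-t_0)/h)e^{-cvh}$, where $c=c(C_0)$, the following holds. If the drift of $S$ is at least $v$ whenever $S_k\le0$, then*
$$S_t\ge\min\{0,\ S_{t_0}+v(t-t_0)/2\}-h\qquad(t_0\le t\le t_1).$$

*Proof.* Cut the interval into blocks of length $\lceil h/v\rceil$. By the maximal Azuma inequality, outside an event of the stated probability, the martingale part oscillates by at most $h/4$ on each block. Its increment over any interval $[k,t]$ is then at least $-h/2-v(t-k)/4$.

If $S_t\le0$, let $k$ be the first time such that $S\le0$ throughout $[k,t]$. Then $S_t\ge S_k+v(t-k)/2-h/2$. Either $k=t_0$, or $S_k\ge-C_0\ge-h/2$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

### 1) Achievability

Fix $0<\epsilon<1$. Put $\alpha_t=\sqrt{L_t/(2t)}$ and $A_t=\sum_{1\le k<t}\alpha_k\sim\sqrt{2tL_t}$. Use the blind scheduler (7) with
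$$\beta_t=\hat\sigma_t\alpha_t\Big(1+3\epsilon+L_t^{1/4}\,\mathbb 1\{\hat Y_t\le(1+2\epsilon)\hat\sigma_tA_t\}\Big).$$
Since $L_t=t^{o(1)}$, the condition on $\beta_t$ holds, and rare events have probability $O(e^{-pL_t})$ for every $p$.

*Threshold error.* By (9), outside a rare event,
$$Y_t\ge(1+3\epsilon-o(1))\sigma A_t-\sqrt t\,\Xi_t.\tag{10}$$
The indicator in $\beta_t$ is therefore nonzero with probability at most $Ce^{-cL_t}$. Together with Lemma 2, this gives
$$te_t/L_t\to(1+3\epsilon)^2\kappa^*.$$

*The lead is maintained.* Apply Lemma 3 on $[\lceil t/2\rceil,2t]$ with
$$S_k=Y_k-(1+\tfrac32\epsilon)\sigma A_k,\qquad h=\tfrac12\epsilon\sigma A_t,\qquad v=c_1L_t^{3/4}/\sqrt t .$$
Suppose every $k$ in this interval is good and satisfies $\sqrt k\Delta_k\le c_1L_t^{3/4}$. For large $t$, the inequality $S_k\le0$ then activates the indicator. By (8), the drift of $S$ at such $k$ is at least $v$, provided $c_1$ is small.

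By (5) and (10), the supposition and the bound $S_{\lceil t/2\rceil}\ge-vt/5$ both hold outside a rare event and an event of probability $Ce^{-cL_t^{3/2}}$. Moreover, $vh$ is of order $L_t^{5/4}$ and $vt/h=O(L_t^{1/4})$. Hence, for every $p$, with probability $1-O(e^{-pL_t})$,
$$Y_k\ge(1+\epsilon)\sigma A_t\qquad\text{for all }k\in[t,2t].$$

*Shortfall.* We have $k(U_k-U^*)=Y_k+\sum_{i\le k}\mu(R_i)$. The maximal Bernstein inequality for the last sum gives
$$\mathbb P\big(U_k<U^*\text{ for some }k\in[t,(1+\epsilon)t]\big)\le e^{-(1+\epsilon-o(1))L_t}.\tag{11}$$
For (B), apply the Borel–Cantelli lemma along $t=\lceil(1+\epsilon/2)^j\rceil$.

For (A), equations (6) and (10) show that $\sqrt t\,|U^*-U_t|_+$ is bounded in every $L^p$. Hölder's inequality with large $p$, combined with (11), gives $d_t=O(t^{-1/2}e^{-L_t})$.

Renaming $\epsilon$ proves part 1.

### 2) Converse

Suppose the requirement holds at $\theta$ but the claimed inequality fails. By (3) and Markov's inequality, there are a rational $a>0$ and an integer $N_0$ such that
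$$a^2<2V(\theta),\qquad \mathbb P_\theta\Big(U_t\le U^*(\theta)+a\sqrt{L_t/t}\Big)\ge\frac1{N_0}\quad(t\ge N_0).\tag{12}$$
In case (A) we may also assume $d_t\le N_0t^{-1/2}e^{-L_t}$ for all $t$.

For fixed $a$ and $N_0$, let $E$ be the Borel set of parameters that meet the requirement and these conditions. It suffices to show that $E$ is null.

Suppose not, and let $\theta_0\in E$ be a Lebesgue density point of $E$. Choose $a'>a$ and $\kappa$ with $a'^2/(2V(\theta_0))<\kappa<1$. By density, there are $\theta_t^\pm\in E$ tending to $\theta_0$ with
$$U^*(\theta_t^\pm)-U^*(\theta_0)=\pm(a'+o(1))\sqrt{L_t/t}.$$
Consider the log-likelihood ratio of at most $t$ samples between $\theta_t^\pm$ and $\theta_0$, in either order. Under the law in the numerator, its variance is $O(L_t)$ and its mean is at most
$$(1+o(1))\,\frac t2\,I(\theta_0)(\theta_t^\pm-\theta_0)^2=\Big(\frac{a'^2}{2V(\theta_0)}+o(1)\Big)L_t.\tag{13}$$

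*Case (A).* By (13) and Chebyshev's inequality, $d\mathbb P_{\theta_0}/d\mathbb P_{\theta_t^+}\le e^{\kappa L_t}$ on the first $t$ slots, with $\mathbb P_{\theta_0}$-probability tending to one. The event in (12) for $\theta_0$ therefore has $\mathbb P_{\theta_t^+}$-probability at least $e^{-\kappa L_t}/(2N_0)$ for large $t$.

On that event, $U^*(\theta_t^+)-U_t\ge t^{-1/2}$. Since $\kappa<1$, this contradicts the bound on $d_t$ at $\theta_t^+\in E$.

*Case (B).* Let $N$ be large and put $t_k=N^k$. For $N<k\le2N$ we have $L_{t_k}=(1+o(1))\log N$. Let $\ell_k$ be the likelihood ratio of $\theta_{t_k}^-$ against $\theta_0$ on the slots $(t_{k-1},t_k]$. Under $\theta_0$, the $\ell_k$ are independent with mean one.

On the first $t_k$ slots, the laws $Q_k=\ell_k\mathbb P_{\theta_0}$ and $\mathbb P_{\theta_{t_k}^-}$ differ only in the first $t_k/N$ slots. Their divergence is $O(\log N/N)$. Pinsker's inequality and (12) at $\theta_{t_k}^-$ give
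$$Q_k\big(U_{t_k}<U^*(\theta_0)\big)\ge1/N_0-o(1).$$
By (13), also $Q_k(\ell_k>N^\kappa)=o(1)$. Both estimates are uniform in $k$.

Let $F_N$ be the event that $U_{t_k}<U^*(\theta_0)$ for some $N<k\le2N$, and set
$$\bar\ell=\frac1N\sum_{N<k\le 2N}\ell_k\mathbb 1\{\ell_k\le N^\kappa\}.$$
Then
$$\mathbb E_{\theta_0}[\bar\ell\,\mathbb 1_{F_N}]\ge1/N_0-o(1),\qquad \mathbb E_{\theta_0}\bar\ell^{\,2}\le1+N^{\kappa-1}.$$
By Cauchy–Schwarz, $\liminf_N\mathbb P_{\theta_0}(F_N)\ge N_0^{-2}$. This contradicts (B).

For the last assertion of the theorem, take $dP_\theta\propto e^{\theta\mu}dP$. By Lemma 1 this is a smooth family near $0$. At $\theta=0$, both $dU^*/d\theta$ and $I$ equal $\sigma^2$. Hence $V(\theta)/(2|g_\theta|^2)\to\kappa^*(P)$ as $\theta\to0$. ∎

### 3) Proof of Corollary 1

Finiteness follows from (3). Suppose $e_t=O(1/t)$ and $\sqrt t\,d_t\to0$ on a set of positive measure. By Egorov's theorem, the second convergence is uniform on a subset of positive measure. On that subset, (A) holds for some sufficiently slowly growing $L_t$. This contradicts Theorem 1. The statement about $\mathbb P(U_t<U^*)$ follows from (4). ∎

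## Appendix C: Proofs of Theorems 2 and 3

We treat the blind and informed settings together. Put $K_\phi=\mathbb E|H^{-1}\phi|^2$, which equals $K_0$ or $K_1$, respectively.

### 1) Achievability

In the blind setting, let $\psi\in\Psi$ be smooth, positive on $\mathcal I=\mathbb R$, and constant outside a compact set. Such functions are dense in $\Psi$ in the norm of $H^1(\gamma)$. The expectation in Theorem 2 is continuous in this norm, because integration by parts gives $\int x^2\psi^2d\gamma\le2+4\mathcal E(\psi)$.

In the informed setting, let $\psi\in\Psi$ vanish on $(-\infty,0]$ and be smooth and positive on $\mathcal I=(0,\infty)$. Take it proportional to $e^{-1/x}$ near $0$ and constant for large $x$. By approximating $\sqrt2|x|_+$, we can arrange $\mathcal E(\psi)\le1+\epsilon$.

Let $b=\psi'/\psi$. Put $b_t=b$ in the blind setting and $b_t(x)=b(\max\{x,t^{-1/8}\})$ in the informed setting. Use (7) with
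$$\beta_t=\frac{\hat s_t}{\sqrt t}\ b_t\Big(\frac{\hat Y_t}{\hat s_t\sqrt t}\Big),$$
where $\hat s_t$ is $\hat\tau_t$ or $\hat\nu_t$. In the blind setting $b$ is bounded. In the informed setting $b$ is bounded below and equals $x^{-2}$ near $0$. In both, $|\beta_t|\le Ct^{-1/4}$ at large good times.

**Step 1: the informed scheduler stays above $U^*$.** Here $Y_t=\hat Y_t=t(U_t-U^*)$. We claim that, for some $x_0>0$ and every $p$,
$$\mathbb P(Y_t<x\sqrt t)\le C_px^p\qquad(t^{-1/8}\le x\le x_0).\tag{14}$$

Apply Lemma 3 on $[\lceil t/2\rceil,t]$ with
$$S_k=Y_k-2x\sqrt t,\qquad h=x\sqrt t,\qquad v=c_1/(x^2\sqrt t).$$
By (5) and (9), the following hold outside a rare event and an event of probability $Ce^{-c/x^2}$:

- every $k$ in the interval is good and has $\sqrt k\Delta_k\le1/x$;
- $Y_{\lceil t/2\rceil}\ge-\sqrt t/x$.

If $c_1$ and $x_0$ are small, (8) then gives drift at least $v$ whenever $S_k\le0$. Also $S_{\lceil t/2\rceil}+v(t-\lceil t/2\rceil)/2\ge0$. The lemma yields $Y_t\ge x\sqrt t$ outside a further event of probability $Cx^{-3}e^{-c/x}$. Rare events have probability $O(x^p)$ because $x\ge t^{-1/8}$. This proves (14).

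Taking $x=t^{-1/8}$ gives $\mathbb P(U_t<U^*)=O(t^{-p})$ for every $p$.

**Step 2: linearization.** Put $X_t^\circ=Y_t/(s\sqrt t)$. By boundedness of $b$, or by (14), both $b_t(X^\circ_t)$ and $\sqrt t(\lambda_t-\lambda^*)$ are bounded in every $L^p$. Splitting $Y$ into martingale and drift shows the same for $X_t^\circ$. With (14) in the informed setting, this makes $X_t^\circ$ asymptotically tight in $\mathcal I$.

Continuity of $b$, consistency of the estimates and (6) now give
$$\sqrt t(\lambda_t-\lambda^*)=-H^{-1}Z_t^\phi-s\,b_t(X_t^\circ)\frac g{|g|^2}+o(1)\quad\text{in }L^2.\tag{15}$$
By (2), the drift of $Y$ at time $t$ is
$$t^{-1/2}\big(\lambda^*\cdot Z_t^\phi+s\,b_t(X_t^\circ)+o(1)\big),$$
with the error term small in $L^1$. Since $r_\lambda\to r_{\lambda^*}$ in $L^2$, Doob's inequality shows that the martingale part of $Y$ differs from the partial sums of $\eta$ by $o_P(\sqrt t)$, uniformly up to time $t$.

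**Step 3: the limiting noise.** By Donsker's theorem, the rescaled partial sums of $(\eta,\phi,\chi)$ converge to a Brownian motion $(\mathbb B^\eta,\mathbb B^\phi,\mathbb B^\chi)$ on $[0,1]$. Set
$$Z=(\mathbb B^\phi(1),\mathbb B^\chi(1)),\qquad W(u)=\frac1s\Big(\mathbb B^\eta(u)+\int_0^u\lambda^*\!\cdot\mathbb B^\phi(v)\,\frac{dv}v\Big).$$
We claim that $W$ is a standard Brownian motion independent of $Z$.

Put $D=-\lambda^*\cdot\mathbb B^\phi$. The function $\eta+\lambda^*\cdot\phi$ is zero in the blind setting and a multiple of $\mu$ in the informed setting. In both cases it is uncorrelated with $(\phi,\chi)$. Hence $\mathbb B^\eta-D$ is a Brownian motion independent of $(\mathbb B^\phi,\mathbb B^\chi)$.

The remaining part of $sW(u)$ is $D(u)-\int_0^uD(v)\,dv/v$. It is uncorrelated with $(\mathbb B^\phi,\mathbb B^\chi)(u')$ for every $u'\ge u$, because the corresponding covariance of $D(v)$ is linear in $v$. This also shows that it has independent increments. Its variance is
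$$\operatorname{Var}D(1)\int_0^u(1+\log(v/u))^2dv=u\operatorname{Var}D(1).$$
The variances of the two parts add up to $s^2u$, which proves the claim.

**Step 4: the limiting lead.** Fix $u_0\in(0,1)$. By Step 2, the path $u\mapsto Y_{\lfloor tu\rfloor}/(s\sqrt t)$ satisfies on $[u_0,1]$, up to a uniform $o_P(1)$ error, the discrete version of
$$z(u)=z(u_0)+W(u)-W(u_0)+\int_{u_0}^ub\Big(\frac{z(v)}{\sqrt v}\Big)\frac{dv}{\sqrt v}.\tag{16}$$

For a deterministic initial value, $z(u)/\sqrt u$ in the time $\log u$ is the diffusion with generator $\frac12\partial_x^2+(b-\frac x2)\partial_x$. Its scale density is proportional to $1/(\psi^2\gamma)$, which is not integrable at either end of $\mathcal I$. Its speed measure is proportional to $\psi^2\gamma$, which is finite. Such a diffusion stays in $\mathcal I$ and converges in law to $\psi^2\gamma$ from every starting point [17, Ch. 23].

Since $b$ is locally Lipschitz, solutions of (16) driven by the same path do not cross. Almost surely, therefore, all solutions stay in $\mathcal I$. Skorokhod's representation and Gronwall's inequality then show that the rescaled paths converge along subsequences to solutions of (16).

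Choose $[x^-,x^+]\subset\mathcal I$ containing $X_t^\circ$ with probability at least $1-\epsilon'$ for all large $t$. Let $z^\pm$ solve (16) with $z^\pm(u_0)=x^\pm\sqrt{u_0}$. Any subsequential limit $(X,Z)$ of $(X_t^\circ,Z_t)$ can be realized so that $z^-(1)\le X\le z^+(1)$ with probability at least $1-\epsilon'$.

Both $z^\pm(1)$ are independent of $Z$, and their laws tend to $\psi^2\gamma$ as $u_0\to0$. Letting $u_0\to0$ and then $\epsilon'\to0$ shows that $X\sim\psi^2\gamma$ and that $X$ is independent of $Z$.

**Step 5: performance.** By (6), (15) and uniform integrability,
$$te_t\to K_\phi+\frac{s^2}{|g|^2}\mathcal E(\psi),\qquad \sqrt t\,d_t\to\mathbb E|-sX-Z^\chi|_+ .$$
These limits hold under every regular law, and by Lemma 1 they are continuous in the law. This proves the direct parts of Theorems 2 and 3.

### 2) Converse

Suppose that, for every $\epsilon>0$, some scheduler satisfies the two inequalities of Definition 5 on some $\mathcal N_\delta(P)$. In the informed setting we use only laws with the same $U^*$ as $P$. The scheduler is then one fixed function of the observations and the seed. We show that some $\psi\in\Psi$ satisfies
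$$K\ge K_\phi+\frac{s^2}{|g|^2}\mathcal E(\psi),\qquad y\ge\mathbb E|-sX-Z^\chi|_+,\tag{17}$$
where $X\sim\psi^2\gamma$ is independent of $Z^\chi\sim N(0,\mathbb E\chi^2)$.

**Step 1: a family of laws.** Put $\Phi=(\phi,\chi)$ and $\Gamma=\operatorname{Cov}\Phi$. Choose a continuous, centered $T$ with $\mathbb E|T-\Phi|^2\le\epsilon^2$. In the blind setting, let $dP_\theta\propto e^{\theta\cdot T}dP$.

In the informed setting, $\Phi$ is orthogonal to the continuous function $\mu$, so we may also require $\mathbb E[T\mu]=0$. By Lemma 1 and the implicit function theorem, there is a $C^1$ function $\omega$, with $\omega(0)=0$ and $\nabla\omega(0)=0$, such that all the laws $dP_\theta\propto e^{\theta\cdot T+\omega(\theta)\mu}dP$ have optimal utility $U^*$.

Let $T_\theta$ be the score and $I_\theta$ its covariance. Restrict $\theta$ to a ball so small that $P_\theta\in\mathcal N_\delta(P)$, all constants are within $\epsilon$ of those of $P$, and $\mathbb E_\theta|T_\theta-\Phi_\theta|^2\le4\epsilon^2$.

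There are $t_0$ and a set $E$ of positive measure in this ball on which
$$te_t\le K+2\epsilon,\qquad\sqrt t\,d_t\le y+2\epsilon\qquad(t\ge t_0).\tag{18}$$
Draw $\theta$ from the uniform density $\pi$ on $E$. Define
$$X_t=\frac{\hat Y_t}{s\sqrt t},\qquad B_t=\sqrt t(\lambda_t-\tilde\lambda_t),\qquad Z'_t=\sqrt t\,\mathbb P_tT_\theta .$$
Here $s$ is the constant of $P$, so $(X_t,B_t)$ depends only on the observations and the seed. The variables $Y_t$ and $Z_t$ are defined using $P_\theta$.

**Step 2: a shift identity.** Fix a vector $v$. Let $\ell_t$ be the likelihood ratio of $t$ samples under $\theta+v/\sqrt t$ against $\theta$. It is bounded in $L^2$, and
$$\ell_t=\exp\big(v\cdot Z'_t-\tfrac12v^{\mathsf T}I_\theta v\big)+o_P(1).$$
For bounded $F$, a change of variable in $\theta$ gives
$$\big|\mathbb E[F(X_t,B_t)(\ell_t-1)]\big|\le\|F\|_\infty\,\big\|\pi(\cdot-v/\sqrt t)-\pi\big\|_{L^1}\to0.\tag{19}$$

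**Step 3: a stationarity identity.** Let $h\in C_c^\infty(\mathbb R)$, and let $h_1$ be a primitive of $h$, which is bounded. Fix $\theta\in E$ and put $X_t^\circ=Y_t/(s\sqrt t)$. Then $X_t^\circ-X_t\to0$ in probability.

The increments of $Y$ are bounded, and their conditional second moments tend to $s_\theta^2$ in probability. Taylor's formula, (2) and (18) give
$$t\,\mathbb E_\theta\big[h_1(X^\circ_{t+1})-h_1(X^\circ_t)\big]=\mathbb E_\theta\Big[\frac{s_\theta^2}{2s^2}h'(X_t)-\Big(\frac{X_t}2+\frac{g_\theta\cdot\sqrt t(\lambda_t-\lambda^*_\theta)}s\Big)h(X_t)\Big]+o(1).\tag{20}$$

Now draw $t$ independently from $[N,N^2]$, with probabilities proportional to $1/t$. The average of the left side of (20) telescopes and is $O(1/\log N)$. The expectation on the right is bounded uniformly on $E$, by (18). By dominated convergence, its average over $t$ and $\theta$ tends to zero.

**Step 4: passage to the limit.** Take a subsequential weak limit of $(\theta,X_t,B_t,Z_t,Z_t')$ as $N\to\infty$. Then take a further subsequential limit as $\epsilon\to0$. Tightness at both stages follows from (3), (6), (18) and bounded covariances. In the final limit $Z'=Z$, and all constants are those of $P$.

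The $L^2$ bounds allow us to pass to the limit in (19) and (20). From (19),
$$\mathbb E\big[F(X,B)\,e^{v\cdot Z-v^{\mathsf T}\Gamma v/2}\big]=\mathbb EF(X,B)$$
for all $v$ and all bounded continuous $F$. Thus $Z\sim N(0,\Gamma)$ is independent of $(X,B)$.

Fatou's lemma, (6) and (18) now give
$$K\ge\mathbb E|B-H^{-1}Z^\phi|^2=K_\phi+\mathbb E|B|^2,\qquad y\ge\mathbb E|-sX-Z^\chi|_+.\tag{21}$$
In the limit of (20), the term containing $Z^\phi$ vanishes by independence. With $\bar b(x)=-\mathbb E[g\cdot B\mid X=x]/s$, we obtain
$$\mathbb E\big[\tfrac12h'(X)+(\bar b(X)-X/2)h(X)\big]=0\qquad(h\in C_c^\infty).\tag{22}$$

**Step 5: the Fisher information bound.** By (22), the distributional derivative of the law of $X$ is $(2\bar b-x)$ times that law. Since this derivative is a locally finite measure, the law has a density. Applying (22) again shows that the density is locally absolutely continuous.

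Write the density as $\psi^2\gamma$ with $\psi\ge0$. Then $(\psi^2)'=2\bar b\psi^2$. The derivative of $\sqrt{\psi^2+\epsilon'}$ is bounded in absolute value by $|\bar b|\psi\in L^2(\gamma)$. Letting $\epsilon'\to0$ shows that $\psi\in\Psi$ and
$$\mathcal E(\psi)\le\mathbb E\,\bar b(X)^2\le\frac{|g|^2}{s^2}\,\mathbb E|B|^2 .$$
With (21), this proves (17) and completes the proof of Theorem 2.

**Step 6: the informed constant.** Let $K$ be the supremum in part 2 of Theorem 3, which we may assume is finite. By (4), we can apply (17) with $y=0$. Since $\chi=0$, this forces $\psi=0$ on $(-\infty,0]$.

The odd extension of $\psi$ from $(0,\infty)$ has Gaussian mean zero. The Gaussian Poincaré inequality, $\operatorname{Var}_\gamma f\le\int(f')^2d\gamma$, therefore gives $\mathcal E(\psi)\ge1$. Hence $K\ge K_1+\nu^2/|g|^2$. ∎

## References

[1] F. Shirani, S. Shahsavari, and E. Erkip, "On the rates of convergence in learning of optimal temporally fair schedulers," arXiv:1905.09843, 2019.

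[2] X. Liu, E. K. P. Chong, and N. B. Shroff, "Opportunistic transmission scheduling with resource-sharing constraints in wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 19, no. 10, 2001.

[3] S. Shahsavari, F. Shirani, and E. Erkip, "A general framework for temporal fair user scheduling in NOMA systems," *IEEE J. Sel. Topics Signal Process.*, vol. 13, no. 3, 2019.

[4] X. Li and Y. Ye, "Online linear programming: Dual convergence, new algorithms, and regret bounds," *Oper. Res.*, vol. 70, 2022.

[5] R. L. Bray, "Logarithmic regret in multisecretary and online linear programs with continuous valuations," arXiv:1912.08917.

[6] E. del Barrio, A. González-Sanz, and J.-M. Loubes, "Central limit theorems for semi-discrete Wasserstein distances," *Bernoulli*, vol. 30, 2024.

[7] J. C. Duchi and F. Ruan, "Asymptotic optimality in stochastic optimization," *Ann. Statist.*, vol. 49, 2021.

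[8] M. J. Neely, "A converse result on convergence time for opportunistic wireless scheduling," arXiv:2001.01031, 2020.

[9] W. Gao, C. Sun, C. Xue, D. Ge, and Y. Ye, "Decoupling learning and decision-making: Breaking the $\mathcal O(\sqrt T)$ barrier in online resource allocation with first-order methods," arXiv:2402.07108, 2024.

[10] L. Huang, X. Liu, and X. Hao, "The power of online learning in stochastic network optimization," arXiv:1404.1592, 2014.

[11] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Ann. Math. Statist.*, vol. 35, 1964.

[12] J. C. Duchi and S. Haque, "An information-theoretic lower bound in time-uniform estimation," in *Proc. COLT*, 2024.

[13] L. Dümbgen and V. G. Spokoiny, "Multiscale testing of qualitative hypotheses," *Ann. Statist.*, vol. 29, 2001.

[14] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

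[15] T. Jeulin and M. Yor, "Filtration des ponts browniens et équations différentielles stochastiques linéaires," in *Séminaire de Probabilités XXIV*. Springer, 1990.

[16] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[17] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed. Springer, 2002.
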